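# Sharp sample-size thresholds for the Beurling-LASSO and Riemannian conic descent on high-dimensional Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giard, De Castro, Denis and Marteau fit Gaussian mixtures with unknown diagonal covariances by running a Riemannian Conic Particle Gradient Descent (CPGD) on a Beurling-LASSO (BLASSO). Their statistical guarantee requires small noise. We determine how far this requirement can be relaxed as the dimension $d$ grows, with the bandwidth at most the smallest admissible standard deviation, as in their analysis.

We first prove an entropy inequality valid for every data set and every number of particles. It shows that a stationary point with mixture weights summing to at most one, and with fitted norm at least the regularization parameter, requires $n\ge \frac12e^{0.036d}$ observations.

We then consider a fixed number of components, with means separated by order $\sqrt d$ and variances that agree up to a permutation of the coordinates. Two explicit thresholds appear. The BLASSO recovers the mixture above $(1+\varepsilon)N^\star$ observations, and fails for every regularization parameter below $(1-\varepsilon)N^\star$. Warm-started CPGD with one particle per component has an exponentially smaller threshold, whose exponent we identify. On part of the range between the two, one additional particle placed at an observation makes the algorithm fail.

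## 1 Introduction

This paper asks how many observations the method of [1] needs in dimension $d$. We begin with the existing guarantee and the sample sizes that govern the question.

**The BLASSO for Gaussian mixtures.** The BLASSO [4] is a least-squares problem over measures with a total variation penalty. It was applied to mixtures in [5], and to unknown diagonal covariances in [2]. In [1] it is solved by CPGD [3], with positions updated in the Fisher-Rao geometry.

The analysis of [1] has two steps. The algorithm converges locally to the BLASSO solution when this solution is non-degenerate [1, Theorem 3.1]. Non-degeneracy holds when the components are separated and the noise is small in a Hilbert norm [1, Theorem 3.2]. Experiments in dimensions one and two also indicate that superfluous particles do little harm.

**Three sample sizes.** The noise condition can only hold beyond a sample size of order $N_{\mathbb L}$. We show that the true threshold $N^\star$ of the BLASSO is at most of order $\sqrt{N_{\mathbb L}}$. The algorithm has its own threshold $e^{D_0}$, which is exponentially smaller still.

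For example, take the bandwidth and the smallest admissible standard deviation equal to $1$, and components with covariance $4I$.

| Requirement | Sample size | Growth in this example |
|---|---|---|
| Noise condition of [1, Theorem 3.2] | at least $N_{\mathbb L}/4$ | $3^d$ |
| The BLASSO solution recovers the mixture | $(1+o(1))N^\star$ | $(1.61\ldots)^d$ |
| Warm-started CPGD with one particle per component recovers it | $e^{D_0+o(d)}$ | $(1.07\ldots)^d$ |

Between the last two lines, CPGD succeeds at a stationary point that does not solve the BLASSO. No argument based on convergence to the BLASSO solution can cover this range.

**Related works.** The guarantees of [1, 2] are sufficient conditions, calibrated on the Hilbert norm of the noise. We know of no matching lower bound. The obstruction found here belongs to the method, since spectral algorithms cluster mixtures at this separation from polynomially many observations [11]. The lower bound of [12] concerns another question, the running time of population gradient EM.

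For kernel minimum-distance estimators of a single isotropic Gaussian, Briol et al. [7, Section 4] study how the asymptotic variance depends on the dimension and the bandwidth. They let $n\to\infty$ first.

The closest results with $n$ exponential in $d$ concern the kernel sum itself. Chatterjee and Diaconis [8] show that an importance-sampling average needs about $\exp(\mathrm{KL})$ terms. Biroli and Mézard [9] find the corresponding transition for a kernel density estimate at a typical point. Our $D_0$ is such a divergence, and the truncation in Lemma A.3 follows this idea. Single observations also create local optima in dense associative memories [10]. Our results treat interacting particles with free weights and scales, and the convex problem over measures.

**Outline of the paper and main results.** Section 2 fixes the setting. Section 3 states the entropy inequality (Theorem 3.1), the threshold of the algorithm (Theorem 3.2), that of the BLASSO (Theorem 3.3), and the effect of an additional particle (Proposition 3.1). The last three are proved under Assumption 2.1. Section 4 discusses the limitations. Proofs are in the appendix.

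## 2 Optimization problem

### 2.1 Framework

**Features and kernel.** A point $x=(t,u)\in\mathbb R^d\times(0,\infty)^d$ represents the Gaussian law with mean $t$ and standard deviations $u_1,\dots,u_d$. Given a bandwidth $\tau>0$, put
$$v_l=u_l^2+\tau^2,\qquad \sigma_l^2=2u_l^2+\tau^2,\qquad \theta_l=u_l^2/\sigma_l^2,\qquad W(x)=\prod_{l=1}^d(2\pi\sigma_l^2)^{-1/4}.$$
Let $\lambda$ be the density of $\mathcal N(0,\tau^2I)$ and $\mathbb L$ its reproducing kernel Hilbert space. The features of [1] are the unit vectors
$$\psi_x(z)=W(x)\prod_l\Big(\frac{\sigma_l^2}{v_l}\Big)^{1/2}e^{-(z_l-t_l)^2/(2v_l)}.$$
With $V_l=u_l^2+u_l'^2+\tau^2$, their kernel is
$$K(x,x')=\langle\psi_x,\psi_{x'}\rangle_{\mathbb L}=\prod_l\Big(\frac{\sigma_l\sigma_l'}{V_l}\Big)^{1/2}e^{-(t_l-t_l')^2/(2V_l)}.$$
We write $\Psi\mu=\int\psi_x\,d\mu(x)$ and $K\mu=\int K(\cdot,x')\,d\mu(x')$. The Fisher-Rao metric $\mathfrak g_x=\nabla_1\nabla_2K(x,x)$ is diagonal, with entries $1/\sigma_l^2$ and $2u_l^2/\sigma_l^4$.

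Two further functions determine the thresholds:
$$B(x)=\max_z\psi_x(z),\qquad D(x)=\frac12\sum_l\Big(\ln\frac1{1-\theta_l}-\theta_l\Big).$$
The second is the Kullback-Leibler divergence of the Gaussian $x$ tilted by $\psi_x$, relative to the Gaussian $x$. Both $B$ and $W$ decrease in each $u_l$, while $D$ increases. If all $u_l\ge\tau$, then $\theta_l\in[\frac13,\frac12)$, so that
$$0.036\,d\le D(x)\le0.097\,d,\qquad \frac{B(x)}{W(x)}=e^{D(x)+\frac12\sum_l\theta_l}\ge\max\big\{e^{D(x)+d/6},(3/2)^{d/2}\big\}.\tag{1}$$

**The BLASSO.** Given $X_1,\dots,X_n\in\mathbb R^d$, let $y=\frac1n\sum_i\lambda(\cdot-X_i)$. For $\kappa>0$, the BLASSO minimizes
$$J(\mu)=\tfrac12\|\Psi\mu-y\|_{\mathbb L}^2+\kappa\|\mu\|_{\rm TV}$$
over nonnegative measures on a compact set $\mathcal X$. Its first variation is
$$J'_\mu=\kappa+K\mu-Y,\qquad Y(x)=\frac1n\sum_i\psi_x(X_i).$$
A measure is a solution if and only if $J'_\mu\ge0$ on $\mathcal X$ and $J'_\mu=0$ on its support [3, Proposition 3.1].

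The mixture encoded by $\mu\neq0$ has mixing measure $\mu/W$. Its total weight and normalized version are
$$M(\mu)=\int\frac{d\mu}{W},\qquad\bar\mu=\frac{\mu/W}{M(\mu)}.$$
The measure $\bar\mu$ is the estimator evaluated in [1, Section 4.3].

### 2.2 Optimization procedure

Fix a compact set $\tilde{\mathcal X}$ in the interior of $\mathcal X$. By CPGD we mean [1, Algorithm 2], which updates $\mu^k=\sum_{j=1}^p\omega_j^k\delta_{x_j^k}$ by
$$\omega_j^{k+1}=\omega_j^ke^{-\alpha J'_{\mu^k}(x_j^k)},\qquad x_j^{k+1}=\exp_{x_j^k}\big(-\beta\,\mathfrak g^{-1}\nabla J'_{\mu^k}(x_j^k)\big).$$
Positions outside $\tilde{\mathcal X}$ are frozen.

Assume that $\kappa\le1$ and that all scales in $\mathcal X$ are at least $\tau$. By [1, Lemmas 3.1 and A.3], for sufficiently small $\alpha,\beta>0$ the iterates stay in $\mathcal X$, have bounded total variation, and satisfy
$$J(\mu^{k+1})-J(\mu^k)\le-\frac\alpha2\int|J'_{\mu^k}|^2d\mu^k-\frac\beta2\int_{\tilde{\mathcal X}}|\mathfrak g^{-1/2}\nabla J'_{\mu^k}|^2d\mu^k.\tag{2}$$

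**Definition 2.1.** A nonzero, compactly supported, nonnegative measure $\mu$ is *stationary* if $J'_\mu$ and $\nabla J'_\mu$ vanish on its support.

Finitely supported stationary measures are the fixed points of CPGD without freezing. They are also the fixed points of the Euclidean and natural-gradient variants in [1].

### 2.3 Statistical model

**Assumption 2.1.** The numbers $0<\tau\le u_{\min}<u_-\le u_+<u_{\max}$ and $\delta,A>0$, the integer $s\ge1$, and the positive weights $a_1^0,\dots,a_s^0$ of sum one are fixed as $d\to\infty$.

*Target:* The $X_i$ are independent draws from the Gaussian mixture $P$ with mixing measure $\mu^0=\sum_ja_j^0\delta_{x_j^0}$, and $n\le e^{Ad}$. The scale vectors $u_j^0\in[u_-,u_+]^d$ are permutations of one another. Distinct components satisfy $|t_i^0-t_j^0|\ge\delta\sqrt d$.

*Domain:* $\mathcal X=T\times[u_{\min},u_{\max}]^d$, where the compact set $T$ contains the balls of radius $2u_+\sqrt d$ around the means. The set $\tilde{\mathcal X}$ contains balls of a fixed radius around the $x_j^0$.

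The means may be arbitrarily far apart, so the model includes targets that meet the separation condition of [1, Theorem 3.2].

The components share the values $W_0=W(x_j^0)$ and $D_0=D(x_j^0)$. Put $\omega_j^0=a_j^0W_0$, $a_{\min}=\min_ja_j^0$ and $\omega_{\min}=a_{\min}W_0$. Let $B_*,W_*,D_*$ be the values of $B,W,D$ at $u=(u_{\min},\dots,u_{\min})$. Gaussian convolution gives
$$\mathbb EY(x)=\sum_j\omega_j^0K(x,x_j^0)\le W_0.\tag{3}$$

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and on $\varepsilon$. They may change between lines.

**Success and failure.** We call $\mu=\sum_{j=1}^s\omega_j\delta_{x_j}$ *accurate* if, for every $j$,
$$|x_j-x_j^0|+\Big|\frac{\omega_j+\kappa}{W(x_j)}-a_j^0\Big|\le e^{-cd}.$$
Adding $\kappa$ removes the shrinkage caused by the penalty. Failure is expressed through the regions
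$$\mathcal N_j(r)=\{x\in\mathcal X:|x-x_j^0|\le r\sqrt d\},\qquad\mathcal N(r)=\bigcup_j\mathcal N_j(r).$$
If $\bar\mu(\mathcal N_j(r))\to0$ for some $j$, the Wasserstein-1 distance from $\bar\mu$ to $\mu^0$ is at least $(a_{\min}-o(1))r\sqrt d$. This distance is the score $S^e$ of [1].

## 3 Theoretical analysis of the sample size

### 3.1 A lower bound for every data set

The first result needs no statistical model. Its proof is in Appendix B.

**Theorem 3.1 (Entropy inequality).** *For all $d,n\ge1$, all $\tau,\kappa>0$ and all $X_1,\dots,X_n\in\mathbb R^d$, every stationary measure satisfies*
$$n\,M(\mu)\Big(1+\frac{\kappa}{\|\Psi\mu\|_{\mathbb L}}\Big)\int e^{-D}\,d\bar\mu\ \ge\ 1.\tag{4}$$
*In particular, if all its scales are at least $\tau$, if $M(\mu)\le1$ and if $\kappa\le\|\Psi\mu\|_{\mathbb L}$, then $n\ge\frac12e^{0.036d}$.*

The bound does not depend on the number of particles. It comes from stationarity in the scale variables. With too few observations, the loss of a mixture of moderate total weight can be decreased by widening its components.

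**Remark 3.1 (Sharpness).** Take $n=2$ and $X_{1,2}=t\pm\zeta$ with $\zeta_l^2=\theta_lv_l$. Then $\nabla Y(x)=0$ and $Y(x)=W(x)e^{D(x)}$. For $\kappa<Y(x)$, the measure $(Y(x)-\kappa)\delta_x$ is stationary and the left side of (4) equals $2$.

### 3.2 The threshold of the algorithm

For random data, the exponent in (4) is attained. The proof of the next theorem is in Appendix C.

**Theorem 3.2 (Threshold of CPGD).** *Let Assumption 2.1 hold and fix $\varepsilon\in(0,1)$. There is $r>0$ such that the following statements hold w.h.p.*

*Below the threshold: Suppose $\ln n\le D_0-\varepsilon d$. For every $\kappa>0$, no stationary measure is supported in $\mathcal N(r)$. If $\ln n\le D_*-\varepsilon d$, every stationary measure on $\mathcal X$ satisfies $\bar\mu(\mathcal N(r))\le e^{-cd}$.*

*Above the threshold: Suppose $\ln n\ge D_0+\varepsilon d$. For every $0<\kappa\le(1-\varepsilon)\omega_{\min}$ there is an accurate stationary measure $\hat\mu=\sum_j\hat\omega_j\delta_{\hat x_j}$. Run CPGD with $p=s$ and*
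$$|x_j^1-x_j^0|\le c,\qquad|\omega_j^1-(\omega_j^0-\kappa)|\le cW_0,\qquad0<\alpha,\beta\le c/W_0.$$
*Then, for all $j$ and $k$,*
$$|x_j^k-\hat x_j|+|\omega_j^k-\hat\omega_j|/W_0\le C\big(1-cW_0\min\{\alpha,\beta\}\big)^k.$$

With $\alpha=\beta=c/W_0$, the rate depends on neither $d$ nor $\kappa$.

Below the threshold, even starting at the target does not help. Suppose that (2) holds and that all particles stay in $\tilde{\mathcal X}\cap\mathcal N(r)$. Every nonzero limit point would then be stationary, so all the weights must tend to zero.

### 3.3 The threshold of the BLASSO

Define
$$N^\star=\frac{B_*}{\omega_{\min}}=\frac1{a_{\min}}\prod_{l=1}^d\left(\frac{(2u_{\min}^2+\tau^2)\,(2(u_{1,l}^0)^2+\tau^2)}{(u_{\min}^2+\tau^2)^2}\right)^{1/4}.$$
At $n=N^\star$, one observation contributes as much to $Y$, at the narrowest scale, as the lightest component does at its own parameter. The next theorem, proved in Appendix D, shows that this comparison is exact to first order.

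**Theorem 3.3 (Threshold of the BLASSO).** *Let Assumption 2.1 hold, fix $\varepsilon\in(0,1)$, and let $j_*$ index a lightest component. There is $r>0$ such that the following statements hold w.h.p.*

*Below the threshold: Suppose $n\le(1-\varepsilon)N^\star$. For every $\kappa>0$ and every solution $\mu^\star$, one of two cases occurs.*

1. *A component is missed: $\mu^\star(\mathcal N_{j_*}(r))=0$.*
2. *Spurious mass dominates: $M(\mu^\star)\ge e^{cd}$ and $\bar\mu^\star(\mathcal N(r))\le e^{-cd}$. Moreover, the support has at least $c\,d^{-6}\min\{n,e^{cd}\}$ points.*

*Above the threshold: For every $\kappa$ such that*
$$B_*/n+\varepsilon\,\omega_{\min}\le\kappa\le(1-\varepsilon)\,\omega_{\min},\tag{5}$$
*the solution is unique and accurate, with atoms in the interior of $\tilde{\mathcal X}$. On $\mathcal X$, the function $J'_{\mu^\star}$ vanishes only at these atoms, and there $\nabla^2J'_{\mu^\star}\succeq c\kappa\mathfrak g$. The Gram matrix $\tilde\Upsilon$ of the features $\psi_{x_j^\star}$ and their normalized derivatives $\mathfrak g^{-1/2}\nabla\psi_{x_j^\star}$ satisfies $\tilde\Upsilon\succeq\frac14I$.*

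The interval (5) is nonempty exactly when $(1-2\varepsilon)n\ge N^\star$. As $\varepsilon$ is arbitrary, the two parts match up to a factor $1+o(1)$. The conclusions of the second part include the whole non-degeneracy assumption of [1, Section 3.2].

**Positioning relative to [1].** Theorem 3.2 of [1] requires $\|b\|_{\mathbb L}\le\gamma_0\kappa$ with $\kappa$ small, where $b=y-\mathbb Ey$. Its proof gives a solution with $s$ atoms for every such $b$. Hence $\gamma_0\kappa<W_0$, since otherwise $y=0$ would be allowed.

The diagonal terms of $\|y\|_{\mathbb L}^2$ give $\|b\|_{\mathbb L}\ge n^{-1/2}(2\pi\tau^2)^{-d/4}-W_0$. The condition of [1] therefore forces
$$n\ge N_{\mathbb L}/4,\qquad N_{\mathbb L}=\prod_l\big(1+2(u^0_{1,l})^2/\tau^2\big)^{1/2}.$$
Since $B_*\le(2\pi\tau^2)^{-d/4}$, we have $N^\star\le\sqrt{N_{\mathbb L}}/a_{\min}$. For the present targets, Theorem 3.3 thus at least halves the exponent. It also shows that no further reduction is compatible with recovery by the BLASSO.

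### 3.4 One additional particle

For $e^{D_0+\varepsilon d}\le n\le(1-\varepsilon)N^\star$, the accurate limit $\hat\mu$ of Theorem 3.2 is not a solution of the BLASSO. A superfluous particle can exploit this, as we prove in Appendix E.

**Proposition 3.1 (Failure under overspecification).** *Let Assumption 2.1 hold, fix $\varepsilon>0$, and suppose $n\le e^{-\varepsilon d}B_*/W_*$. There is $r>0$ such that w.h.p. the following holds for every $0<\kappa\le\min\{1,\omega_{\min}\}$.*

*Choice of initialization, updates: The initialization contains a particle at $(X_1,(u_{\min},\dots,u_{\min}))$ with any positive weight. The other particles are arbitrary. The step sizes are positive and small enough for (2).*

*Behavior of CPGD: $\limsup_{k\to\infty}\bar\mu^k(\mathcal N(r))\le e^{-cd}$.*

By (1), this proposition and the positive part of Theorem 3.2 both apply whenever $e^{0.1d}\le n\le e^{0.2d}$. In this range, $s$ warm-started particles recover the mixture with exponentially small error. Adding one particle of arbitrarily small weight raises the limiting Wasserstein error to at least $c\sqrt d$.

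## 4 Discussion and open problems

**Larger bandwidths.** We have kept the condition $\tau\le u_{\min}$ of [1], and we do not claim that every bandwidth needs exponentially many observations. Theorem 3.1 does hold for all $\tau$, and $D\ge\frac14\sum_l\theta_l^2$. For polynomial $n$, a stationary measure with scales at least $u_{\min}$, $M(\mu)\le1$ and $\kappa\le\|\Psi\mu\|_{\mathbb L}$ therefore requires $\tau\gtrsim u_{\min}(d/\ln d)^{1/4}$. Extending the analysis of [1] to such bandwidths is open.

**Unequal volumes.** If the scale vectors are not permutations of one another, the values $W(x_j^0)$ may differ exponentially. Theorem 3.1 still applies, but we have not determined the exact thresholds.

**Distant particles.** For $D_*<\ln n<D_0-\varepsilon d$, Theorem 3.2 excludes stationary measures supported near the target. It does not exclude those that also carry a little mass on distant narrow atoms. Our positive result for CPGD is local, and gives no method for finding the initialization.

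## References

[1] R. Giard, Y. De Castro, R. Denis, C. Marteau. Riemannian gradient descent for Gaussian mixture models with unknown diagonal covariances. arXiv:2609.30220, 2026.

[2] R. Giard, Y. De Castro, C. Marteau. Gaussian mixture model with unknown diagonal covariances via continuous sparse regularization. arXiv:2509.12889, 2025.

[3] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* 194, 2022.

[4] Y. De Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.

[5] Y. De Castro, S. Gadat, C. Marteau, C. Maugis-Rabusseau. SuperMix: sparse regularization for mixtures. *Ann. Statist.* 49, 2021.

[6] V. Duval, G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15, 2015.

[7] F.-X. Briol, A. Barp, A. B. Duncan, M. Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.

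[8] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[9] G. Biroli, M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

[10] C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132, 2024.

[11] D. Achlioptas, F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.

[12] Y. Zhang, M. Zhou, W. Xu, M. Fazel, S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

[13] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

# Appendix

## A Technical lemmas and definitions

Except in Appendix B, Assumption 2.1 is in force and $d$ is large. We write $P_n$ for the empirical measure. The $C^2$ norm uses the Euclidean norm of the gradient and the operator norm of the Hessian.

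### A.1 Controls on the features

Since $\sigma_l^2\sigma_l'^2=V_l^2-(u_l^2-u_l'^2)^2$, we have for all $x,x'$
$$-\ln K(x,x')=\sum_l\left[-\frac14\ln\Big(1-\frac{(u_l^2-u_l'^2)^2}{V_l^2}\Big)+\frac{(t_l-t_l')^2}{2V_l}\right].\tag{6}$$

**Lemma A.1.** *Let $x,x'$ have scales in $[u_{\min},u_{\max}+1]$.*

1. *We have $e^{-C|x-x'|^2}\le K(x,x')\le e^{-c|x-x'|^2}$. Each partial derivative of $K$ of order at most three is bounded by $Ce^{-c|x-x'|^2}$.*
2. *The functions $\ln W$ and $D$ are $C\sqrt d$-Lipschitz, and $B_*\le e^{Cd}W_0$. There is a fixed $r_0\in(0,\delta/3]$ such that $B\le e^{-cd}B_*$ on $\mathcal N(r_0)$.*
3. *If $\|x-x'\|_\infty\le h$ with $0<h\le\frac12$, then $\psi_x\le e^{Chd}\psi_{x''}$ pointwise, where $x''=(t',u'+2h\mathbf 1)$.*

*Proof.* Each summand in (6) is comparable to $(t_l-t_l')^2+(u_l-u_l')^2$. A partial derivative of order at most three is $K$ times a factor bounded by $C(1+|x-x'|)^6$. This proves 1.

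The functions $\ln W$, $D$ and $\ln B$ are sums of smooth functions of the individual $u_l$. Also $\partial_{u_l}\ln B=u_l(\sigma_l^{-2}-v_l^{-1})\le-c$, and $\sum_l(u_l-u_{\min})\ge(u_--u_{\min}-r_0)d$ on $\mathcal N(r_0)$. This proves 2.

For 3, note that $v_l''-v_l\ge2u_{\min}h$. By Cauchy-Schwarz,
$$\frac{(z_l-t_l')^2}{v_l''}\le\frac{(z_l-t_l)^2}{v_l}+\frac{(t_l-t_l')^2}{v_l''-v_l}\le\frac{(z_l-t_l)^2}{v_l}+Ch.$$
The prefactors of the two features differ by a factor at most $e^{Chd}$. ∎

### A.2 Controls on the empirical process

Call a *bump* any positive multiple of a Gaussian density with diagonal covariance.

**Lemma A.2.** *W.h.p., for all bumps $g$ and all $\Lambda>0$,*
$$|(P_n-P)\min\{g,\Lambda\}|\le\sqrt{d^3\Lambda\,Pg/n}+d^3\Lambda/n.\tag{7}$$
*In particular, $P_ng\le2Pg+2d^3\|g\|_\infty/n$.*

*Proof.* We use the Vapnik-Chervonenkis relative deviation bounds [13, Theorem 5.1]. For a class of sets with shatter coefficient $S$, put $\xi^2=4(\ln S(2n)+\ln(4/\pi_0))/n$. Each of the inequalities
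$$P(E)-P_n(E)\le\xi\sqrt{P(E)},\qquad P_n(E)-P(E)\le\xi\sqrt{P_n(E)}$$
holds over the whole class with probability at least $1-\pi_0$. Together they give $|P_n(E)-P(E)|\le\xi\sqrt{P(E)}+\xi^2$.

The sets $\{g>a\}$ are positivity sets of functions in the span of $1,z_l,z_l^2$. Their VC dimension is at most $2d+1$, so $\ln S(2n)\le(2d+1)\ln(2n+1)\le Cd^2$. With $\pi_0=e^{-d}$ we get $\xi^2\le d^3/n$. Integrating over $a\in(0,\Lambda)$ and applying Cauchy-Schwarz gives (7). ∎

**Lemma A.3 (Local concentration).** *Suppose $\ln n\ge D_0+\varepsilon d$. W.h.p., $Y-\mathbb EY$ has $C^2$ norm at most $W_0e^{-cd}$ on a ball of fixed radius around each $x_j^0$.*

*Proof.* Fix $j$ and small constants $\gamma,h>0$. Consider the box $\|x-x_j^0\|_\infty\le h$, and put $\Lambda=W_0e^{D_0+\varepsilon d/2}$.

*Truncated part:* By (3) and (7), $|(P_n-P)\min\{\psi_x,\Lambda\}|\le2d^3W_0e^{-\varepsilon d/4}$.

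*Remainder:* Let $x''=(t_j^0,u_j^0+2h\mathbf 1)$. By Lemma A.1, on the whole box
$$(\psi_x-\Lambda)_+\le H:=e^{Chd}\Lambda^{-\gamma}\psi_{x''}^{1+\gamma}.$$
Let $P^{(i)}$ be the law of component $i$. A Gaussian integral, with parameters taken at $x_j^0$, gives
$$P^{(j)}\big(\psi_{x_j^0}/W_0\big)^{1+\gamma}=\prod_l(1-\theta_l)^{-\gamma/2}(1+\gamma\theta_l)^{-1/2}\le e^{\gamma D_0+\gamma^2d}.$$
Replacing $\psi_{x_j^0}$ by $\psi_{x''}$ changes the logarithm of each factor by at most $Ch$. Thus
$$P^{(j)}H\le W_0\,e^{(-\gamma\varepsilon/2+\gamma^2+Ch)d}.$$
For $i\ne j$, we use $\psi_{x''}\le B_*\le e^{Cd}\Lambda$ and $P^{(i)}\psi_{x''}=W_0K(x'',x_i^0)$. They give
$$P^{(i)}H\le W_0\,e^{(C\gamma+Ch-c\delta^2)d}.$$
The constants in these two bounds do not depend on $\gamma$ or $h$. Choose $\gamma$ small, and then $h$ small, so that $PH\le W_0e^{-cd}$. Markov's inequality gives a bound of the same form for $P_nH$ w.h.p. Hence $|Y-\mathbb EY|\le W_0e^{-c_0d}$ on the box, for some $c_0>0$.

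*Derivatives:* A partial derivative of $\psi_x(z)$ in $x$ of order at most three is bounded by $C(1+|z-t|)^6\psi_x(z)$. This is at most $Cd^6\psi_x(z)$ if $|z-t|\le d$, and at most $W_0$ otherwise. Since $Y\le2W_0$ on the box, the derivatives of $Y-\mathbb EY$ up to order three in any unit direction are at most $d^8W_0$.

Now take centered finite differences with step $e^{-c_0d/3}$. They bound the first and second directional derivatives by $Cd^8W_0e^{-c_0d/3}$ on the ball of radius $h/2$. ∎

**Lemma A.4 (A single large term).** *Suppose $n\ge B_*/W_0$. W.h.p., for all $x\in\mathcal X$,*
$$Y(x)\le\mathbb EY(x)+B(x)/n+W_0e^{-cd}.$$

*Proof.* The density of $P$ is at most $C^d$, so a ball of radius $2\rho\sqrt d$ has probability at most $(C\rho)^d$. There are at most $e^{2Ad}$ pairs of observations. For a small fixed $\rho$, all pairs are therefore more than $2\rho\sqrt d$ apart w.h.p.

On this event, for every $x$, at most one observation has
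$$\psi_x(X_i)>\Lambda:=B_*\exp\Big(-\frac{\rho^2d}{2(u_{\max}^2+\tau^2)}\Big).$$
Hence $Y(x)\le P_n\min\{\psi_x,\Lambda\}+B(x)/n$. Since $\Lambda/n\le W_0e^{-cd}$, the claim follows from (3) and (7). ∎

### A.3 Control of the mass near the target

**Lemma A.5.** *For every $\eta>0$ and every sufficiently small fixed $r>0$, the following holds w.h.p. For all $\kappa>0$ and all nonzero $\mu\ge0$ on $\mathcal X$ with $J'_\mu=0$ on the support,*
$$\bar\mu(\mathcal N(r))\,M(\mu)\Big(1+\frac\kappa{\|\Psi\mu\|_{\mathbb L}}\Big)\le e^{\eta d}.$$

*Proof.* *Control of $Y$:* Put $h=\sqrt r$. For $x\in\mathcal N_j(r)$, round each coordinate of $x-x_j^0$ towards zero to a multiple of $h$. This gives a point $x_j^0+hm$ with $m\in\mathbb Z^{2d}$ and $|m|^2\le rd$. The number of such $m$ is at most
$$r^{-rd}\Big(\sum_{k\in\mathbb Z}r^{k^2}\Big)^{2d}\le r^{-rd}(1+3r)^{2d}.$$
By item 3 of Lemma A.1 and (3),
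$$\mathbb E\sup_{\mathcal N(r)}Y\le s\,r^{-rd}(1+3r)^{2d}e^{C\sqrt r\,d}\,W_0.$$
Let $\zeta=\eta/4$. For small $r$, Markov's inequality gives $Y\le W_0e^{\zeta d}$ on $\mathcal N(r)$ w.h.p. By Lemma A.1, we also have $W\ge W_0e^{-\zeta d}$ on $\mathcal N(r)$ and $K\ge e^{-\zeta d}$ on each $\mathcal N_j(r)^2$.

*Control of $\mu$:* Let $q=\max_j\mu(\mathcal N_j(r))$. We may assume $q>0$. Take a support point $x$ in a region attaining the maximum. Then
$$\kappa+qe^{-\zeta d}\le\kappa+K\mu(x)=Y(x)\le W_0e^{\zeta d},\qquad\|\Psi\mu\|_{\mathbb L}\ge K\mu(x)\ge qe^{-\zeta d}.$$
Also $\bar\mu(\mathcal N(r))M(\mu)\le sqe^{\zeta d}/W_0$. The quantity to be bounded is thus at most
$$se^{2\zeta d}\,\frac{qe^{-\zeta d}+\kappa}{W_0}\le se^{3\zeta d}\le e^{\eta d}.\qquad∎$$

## B Proof of Theorem 3.1

We differentiate along the vector field
$$\mathcal D=\sum_lv_l\frac{\partial}{\partial(u_l^2)},$$
which widens all scales. Put $\tilde W=We^D$.

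*Data term:* Direct computation gives
$$\mathcal D\ln\psi_x(z)=\frac12\sum_l\Big(\frac{(z_l-t_l)^2}{v_l}-\theta_l\Big)=-\ln\frac{\psi_x(z)}{\tilde W(x)}.$$
Since $\psi_x(X_i)\le nY(x)$ for every $i$, we obtain
$$-\mathcal DY(x)\le Y(x)\ln\frac{nY(x)}{\tilde W(x)}.\tag{8}$$

*Interaction term:* We have
$$\mathcal D_x\ln K(x,x')=\sum_l\left[\frac{v_l\,(u_l'^2-u_l^2)}{2\sigma_l^2V_l}+\frac{v_l(t_l-t_l')^2}{2V_l^2}\right].$$
Using $v_l/\sigma_l^2=\frac12+\tau^2/(2\sigma_l^2)$ and $v_l+v_l'=V_l+\tau^2$, we get
$$\tfrac12(\mathcal D_x+\mathcal D_{x'})\ln K=\sum_l\left[\frac{\tau^2(u_l^2-u_l'^2)^2}{4V_l\sigma_l^2\sigma_l'^2}+\frac{(V_l+\tau^2)(t_l-t_l')^2}{4V_l^2}\right].$$
Now $\tau^2\le V_l$. Also $\tau^2V_l\le\sigma_l^2\sigma_l'^2$, because $\tau^2$ is at most the smaller of $\sigma_l^2,\sigma_l'^2$ and $V_l$ is at most the larger. The $l$th summand is therefore at most
$$\frac{(u_l^2-u_l'^2)^2}{4V_l^2}+\frac{(t_l-t_l')^2}{2V_l}.$$
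By the identity (6), the sum is at most $-\ln K$. As $K$ is symmetric,
$$\int\mathcal D(K\mu)\,d\mu\le\iint K\ln\frac1K\,d\mu\,d\mu.\tag{9}$$

*Assembling the bounds:* Stationarity gives $\int\mathcal DJ'_\mu\,d\mu=0$, and $Y=\kappa+K\mu$ on the support. By (8) and (9),
$$0\le\iint K(x,x')\ln\frac{nY(x)}{K(x,x')\tilde W(x)}\,d\mu(x)\,d\mu(x')+\kappa\int\ln\frac{nY}{\tilde W}\,d\mu.$$
By symmetry of $K$, we may replace $\tilde W(x)$ with $\tilde W(x')$ in the double integral. Set
$$Q=\int Y\,d\mu=\|\Psi\mu\|_{\mathbb L}^2+\kappa\|\mu\|_{\rm TV},\qquad\tilde M=\int\frac{d\mu}{\tilde W}=M(\mu)\int e^{-D}d\bar\mu.$$
Applying $\ln a\le a-1$ in both integrals yields
$$0\le nQ\tilde M+\kappa n\tilde M\max_{\operatorname{supp}\mu}Y-Q.$$
Finally, $Y\le\kappa+\|\Psi\mu\|_{\mathbb L}$ on the support, and $\|\mu\|_{\rm TV}\ge\|\Psi\mu\|_{\mathbb L}$. Hence $\max_{\operatorname{supp}\mu}Y\le Q/\|\Psi\mu\|_{\mathbb L}$. Dividing by $Q$ proves (4). The last assertion follows from (1). ∎

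## C Proof of Theorem 3.2

### C.1 Below the threshold

Take $\eta=\varepsilon/3$ in Lemma A.5 and combine it with (4). Every stationary measure on $\mathcal X$ then satisfies
$$\bar\mu(\mathcal N(r))\le ne^{\varepsilon d/3}\int e^{-D}d\bar\mu.$$
For small $r$, Lemma A.1 gives $D\ge D_0-\varepsilon d/3$ on $\mathcal N(r)$. If $\mu$ were supported there, the inequality would give $1\le e^{-\varepsilon d/3}$, which is false. The second claim follows from $D\ge D_*$ on $\mathcal X$.

### C.2 Above the threshold

*Local strong convexity:* Put $w_j=\omega_j/W_0$, $\bar\kappa=\kappa/W_0$ and $\vartheta=(w_j,x_j)_{j\le s}$. Up to an additive constant, $J/W_0^2$ equals
$$F(\vartheta)=\frac12\sum_{i,j}w_iw_jK(x_i,x_j)+\sum_jw_j\Big(\bar\kappa-\frac{Y(x_j)}{W_0}\Big).$$
Let $\vartheta^0=(a_j^0-\bar\kappa,x_j^0)_j$. By (3) and Lemmas A.1 and A.3, on a fixed ball around $\vartheta^0$ the function $F$ is within $e^{-cd}$ in $C^2$ of
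$$F_0(\vartheta)=\sum_j\Big[\tfrac12w_j^2+w_j\big(\bar\kappa-a_j^0K(x_j,x_j^0)\big)\Big].$$
At $\vartheta^0$, the gradient of $F_0$ vanishes. Its Hessian is block diagonal, with blocks $1$ and $(a_j^0-\bar\kappa)a_j^0\,\mathfrak g_{x_j^0}$. Since $a_j^0-\bar\kappa\ge\varepsilon a_{\min}$, its eigenvalues lie in $[c,C]$.

The third derivative of $F_0$ has operator norm at most $C$ on this ball, uniformly in $d$. To see this, note that $\ln K(\cdot,x_j^0)$ is a sum of smooth functions of the separate pairs $(t_l,u_l)$, each with zero gradient at $x_j^0$. Its gradient is thus at most $C|x-x_j^0|$, and its second and third derivatives have bounded operator norms.

Consequently $cI\preceq\nabla^2F\preceq CI$ on a smaller fixed ball $\mathcal B$ around $\vartheta^0$. We choose $\mathcal B$ so that, on it, $w_j\ge c$ and $x_j$ is interior to $\tilde{\mathcal X}$. Since $|\nabla F(\vartheta^0)|\le e^{-cd}$, there is a critical point $\hat\vartheta$ with $|\hat\vartheta-\vartheta^0|\le e^{-cd}$. The corresponding measure $\hat\mu$ is stationary. It is accurate because $\ln W$ is $C\sqrt d$-Lipschitz.

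*Convergence:* The metric $\mathfrak g$ is a product of $d$ two-dimensional metrics. Their Christoffel symbols are uniformly bounded on the relevant range. Hence $|\exp_x(\xi)-x-\xi|\le C|\xi|^2$ for $|\xi|\le c$, uniformly in $d$. A step of CPGD from $\vartheta\in\mathcal B$ therefore has the form
$$\vartheta^+=\vartheta-G\nabla F+O(|G\nabla F|^2),\qquad G=W_0\operatorname{diag}\big(\alpha w_j,\ \beta w_j^{-1}\mathfrak g_{x_j}^{-1}\big)_j.$$

Let $\mathcal S=\{\vartheta\in\mathcal B:F(\vartheta)-F(\hat\vartheta)\le c'\}$. For a small constant $c'$, this set lies in the concentric ball of half the radius. It also contains a fixed ball around $\vartheta^0$.

If $W_0\max\{\alpha,\beta\}$ is small, a step from $\mathcal S$ stays in $\mathcal B$ and
$$F(\vartheta^+)-F(\vartheta)\le-\tfrac12\nabla F^\top G\nabla F\le-cW_0\min\{\alpha,\beta\}\big(F(\vartheta)-F(\hat\vartheta)\big).$$
So $\mathcal S$ is invariant and the gap contracts at each step. Strong convexity turns this into the stated bound on the parameters. ∎

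## D Proof of Theorem 3.3

### D.1 Below the threshold

Here $\omega_{\min}\le(1-\varepsilon)B_*/n$, and in particular $W_0\le CB_*/n$. Let $r\le r_0$ and suppose $\mu^\star(\mathcal N_{j_*}(r))>0$. We prove that case 2 holds.

*Control of $\kappa$:* On $\mathcal N_{j_*}(r_0)$ we have $\mathbb EY\le\omega_{\min}+W_0e^{-cd}$ and $B\le e^{-cd}B_*$. Applying (7) with $\Lambda=B(x)$ gives $Y\le(1-\varepsilon/2)B_*/n$ on this region. At any support point $\kappa\le Y$. Hence
$$\kappa\le(1-\varepsilon/2)B_*/n.$$

*Optimality at the observations:* Put $\xi_i=(X_i,u_{\min}\mathbf 1)$. Since $P(T)\to1$, w.h.p. at least half of the $\xi_i$ lie in $\mathcal X$. For these indices, $J'_{\mu^\star}(\xi_i)\ge0$ and $Y(\xi_i)\ge B_*/n$. Thus $K\mu^\star(\xi_i)\ge\varepsilon B_*/(2n)$. Averaging gives
$$\int R\,d\mu^\star\ge\frac{\varepsilon B_*}{4n},\qquad R(x)=\frac1n\sum_iK(x,\xi_i).\tag{10}$$

*Control of $R$:* We have $R(x)=P_ng_x$ for the bump $g_x(z)=K(x,(z,u_{\min}\mathbf 1))$. The function $W(x)W_*g_x$ is a Gaussian density with variances $u_l^2+u_{\min}^2+\tau^2$. This density is at most $W_*^2$, so $g_x\le\min\{1,W_*/W(x)\}$.

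Convolving with component $j$ gives
$$W(x)W_*\,P^{(j)}g_x\le\prod_l(2\pi S_l)^{-1/2},\qquad S_l=u_l^2+u_{\min}^2+(u_{j,l}^0)^2+\tau^2.$$
Write $\sigma(a)=\sqrt{2a^2+\tau^2}$. By the arithmetic-geometric mean inequality,
$$S_l\ge\sigma(u_{\min})\max\{\sigma(u_l),\sigma(u^0_{j,l})\}+u_{\min}^2.$$
Hence $Pg_x\le e^{-cd}\min\{1,W_0/W(x)\}$. By Lemma A.2 and (1), uniformly on $\mathcal X$,
$$R\le2e^{-cd}+\frac{2d^3}n,\qquad WR\le2W_0e^{-cd}+\frac{2d^3W_*}n\le e^{-c_1d}\frac{B_*}n.\tag{11}$$
The constant $c_1>0$ does not depend on $r$.

*Conclusion:* By (10) and (11), $M(\mu^\star)\ge\frac\varepsilon4e^{c_1d}$. Choose $r$ by Lemma A.5 with $\eta=c_1/2$. Then $\bar\mu^\star(\mathcal N(r))\le e^{-cd}$.

An atom at $x$ has weight at most $K\mu^\star(x)\le Y(x)$. By Lemma A.2, this is at most $Cd^3B_*/n$. If the support consists of $p$ points, (10) and (11) give $Cp\,d^3(e^{-cd}+d^3/n)\ge\varepsilon$. This is the claimed bound on $p$.

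### D.2 Above the threshold

As in [6], we construct a candidate with $s$ atoms and then check its certificate.

Condition (5) and (1) give $n\ge B_*/W_0\ge B(x_1^0)/W_0\ge e^{D_0+d/6}$. Lemmas A.3 and A.4 therefore apply, and Theorem 3.2 provides $\hat\mu$. Note also that $\kappa\ge cW_0$.

Since $\|\psi_x-\psi_{x'}\|_{\mathbb L}^2=2-2K(x,x')\le C|x-x'|^2$, we have uniformly on $\mathcal X$
$$K\hat\mu=\sum_j(\omega_j^0-\kappa)K(\cdot,x_j^0)+O(W_0e^{-cd}).$$
With (3) and Lemma A.4, this gives
$$J'_{\hat\mu}(x)\ge\kappa\Big(1-\sum_jK(x,x_j^0)\Big)-\frac{B(x)}n-W_0e^{-cd}.\tag{12}$$

*Near the atoms:* On a ball of small fixed radius $\varrho$ around $x_j^0$, Lemmas A.1 and A.3 show that $J'_{\hat\mu}$ is within $W_0e^{-cd}$ in $C^2$ of $\kappa(1-K(\cdot,x_j^0))$. As in Appendix C.2, its Hessian is at least $c\kappa I$ there. Its value and gradient vanish at $\hat x_j$. It is therefore positive at every other point of the ball.

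*Rest of $\mathcal N(r_0)$:* Here $\sum_jK(x,x_j^0)\le e^{-c\varrho^2}+se^{-cd}$ and $B(x)/n\le W_0e^{-cd}$. So the right side of (12) is positive.

*Outside $\mathcal N(r_0)$:* Here $\sum_jK(x,x_j^0)\le se^{-cd}$, and (5) gives $B(x)/n\le\kappa-\varepsilon\omega_{\min}$. The right side of (12) is again positive.

*Uniqueness and Gram matrix:* Group the entries of $\tilde\Upsilon$ by atom. The diagonal blocks are identities, by the definition of $\mathfrak g$. The other blocks have norm at most $e^{-cd}$, by Lemma A.1. Thus $\tilde\Upsilon\succeq\frac14I$. For every $\mu\ge0$,
$$J(\mu)-J(\hat\mu)=\int J'_{\hat\mu}\,d\mu+\tfrac12\|\Psi(\mu-\hat\mu)\|_{\mathbb L}^2\ge0.$$
Equality forces $\mu$ to be supported on the $\hat x_j$, with $\Psi\mu=\Psi\hat\mu$. The features at these points are linearly independent, so $\mu=\hat\mu$. ∎

## E Proof of Proposition 3.1

W.h.p. $X_1\in T$. The point $\xi_1=(X_1,u_{\min}\mathbf 1)$ then lies on the boundary of $\mathcal X$, so its particle never moves.

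*Limit points:* The iterates are bounded in total variation, hence weakly precompact. Along a weakly convergent subsequence, $J'_{\mu^k}$ converges uniformly on $\mathcal X$. Summing (2) shows that every limit point $\mu$ satisfies $J'_\mu=0$ on its support. Consequently
$$J(\mu)=\tfrac12\|y\|_{\mathbb L}^2-\tfrac12\|\Psi\mu\|_{\mathbb L}^2.$$
Since $J(\mu^k)$ is monotone, all limit points have the same norm $\|\Psi\mu\|_{\mathbb L}$.

*Growth of the total weight:* The weight at $\xi_1$ is positive and stays bounded. Its multiplicative update therefore forces $\limsup_kJ'_{\mu^k}(\xi_1)\ge0$. So some limit point satisfies
$$\|\Psi\mu\|_{\mathbb L}\ge K\mu(\xi_1)\ge B_*/n-\kappa\ge W_*(e^{\varepsilon d}-1),$$
where we used $\kappa\le W_0\le W_*$. The bound on the norm then holds for every limit point. Since $\|\Psi\mu\|_{\mathbb L}\le\|\mu\|_{\rm TV}\le W_*M(\mu)$, each of them has $M(\mu)\ge e^{\varepsilon d}-1$.

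*Conclusion:* Lemma A.5 with $\eta=\varepsilon/2$ gives $\bar\mu(\mathcal N(r))\le2e^{-\varepsilon d/2}$ for every limit point. The set $\mathcal N(r)$ is closed, so the portmanteau theorem gives the same bound for $\limsup_k\bar\mu^k(\mathcal N(r))$. ∎
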